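\documentclass[aps,pra,nofootinbib,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the entropic coherence needed to implement a unitary gate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the least entropic coherence that a battery needs in order to implement, with infidelity $\epsilon$, a fixed finite-dimensional unitary gate that does not conserve energy. As $\epsilon\to0$ it equals $H(T_N)+o(1)=\frac r2\log(1/\epsilon)+{\it cst}+o(1)$. Here $T_N$ is a sum of $N\propto1/\epsilon$ iid copies of the energy transferred by the gate, and $r$ is the incommensurability rank of this random variable. The constant is explicit for the Choi infidelity, and is given by a finite-dimensional convex program for the worst-case infidelity. The expansion extends to every compact Lie group of symmetries and, for the mean error probability, to projective measurements. For the Choi infidelity we also determine the required coherence at every finite precision, up to a factor of two in $\epsilon$ that is independent of the gate and of its dimension.
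\end{abstract}
\maketitle

\section{Introduction and background}

Let $V$ be a unitary gate on a $d$-dimensional system $S$ with Hamiltonian $H_S$, and suppose that $[V,H_S]\neq0$. Under energy conservation such a gate has to be powered by a battery $B$. The available \emph{implementations} are the channels
\begin{equation}\label{eq:impl}
\mathcal M(\rho)=\tr_B\big[W(\rho\otimes\beta)W^\dagger\big],\qquad [W,H_S+H_B]=0,
\end{equation}
with $W$ unitary. The battery is finite-dimensional, but its dimension, its Hamiltonian and its state $\beta$ are arbitrary. Its \emph{entropic coherence}, also called relative entropy of asymmetry~\cite{GMS}, is
\begin{equation}
C(\beta)=S(\bar\beta)-S(\beta)=S(\beta\|\bar\beta),
\end{equation}
where $S(\cdot)$ is the von Neumann entropy and $\bar\beta$ is the time average of $\beta$. Logarithms are natural.

\begin{defn}\label{def:cost}
For an input state $\rho$ with purification $\phi$, let
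$\epsilon_\rho=1-\langle\phi|V^\dagger(\mathcal M\otimes{\rm id})(\phi)V|\phi\rangle$.
Fix a closed set $\mathcal D$ of states that contains $I/d$ and is invariant under time evolution. The {\bf error} of an implementation is $\max_{\rho\in\mathcal D}\epsilon_\rho$. The {\bf cost} $C_\epsilon(V)$ is the infimum of $C(\beta)$ over all implementations with error at most $\epsilon$.
\end{defn}

The two main cases are $\mathcal D=\{I/d\}$, which gives the \emph{Choi infidelity}, and the set of all states, which gives the \emph{worst-case infidelity}. We look for an expansion
\begin{equation}\label{eq:goal}
C_\epsilon(V)=a(V)\log\frac1\epsilon+b(V)+o(1),\qquad\epsilon\to0 .
\end{equation}

Limitations of this kind go back to the Wigner--Araki--Yanase theorem~\cite{WAY} and its quantitative versions~\cite{Ozawa,NP,HT}. For gates, the optimal scaling is known for the quantum Fisher information~\cite{TSS} and the mean energy~\cite{CYR} of the battery, and qubit gates have been analysed in detail~\cite{qubit}. The question for $C(\beta)$ was raised by Castellano \emph{et al.}~\cite{CCPGS}. They proved a lower bound with leading term $\frac{r_2}{8}\log\frac1\epsilon$, where $r_2$ is an integer that depends on the gate and on the arithmetic of the spectrum. For batteries with polynomially many levels they improved it to $\frac{r_2}{4}\log\frac1\epsilon$, which is the correct leading term for qubits. They left open both sharper bounds for larger systems and constructions for unequally spaced levels. In the related problem of programming all gates in dimension $d$, the leading term $\frac{d^2-1}2\log\frac1\epsilon$ of the program size was found in~\cite{YRC}.

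The bounds of~\cite{CCPGS} rest on an estimate of Castellano and Sekatski~\cite{CS} for the entropy of sums of iid discrete random variables. The variable that matters for us is the following.

\begin{defn}\label{def:work}
Let $\Pi_E$ be the spectral projectors of $H_S$. The {\bf work variable} of $V$ is $X=E'-E$, where the pair $(E,E')$ has probability $\frac1d\tr[\Pi_{E'}V\Pi_EV^\dagger]$. Let $\Lambda\cong\mathbb Z^r$ be the additive group generated by the differences of the values of $X$, and let $\Sigma$ be the $r\times r$ covariance matrix of $X$ in a basis of $\Lambda$.
\end{defn}

The integer $r$ is the \emph{incommensurability rank} introduced in~\cite{CS}. We check this in App.~\ref{app:rank}, where we also recall how the next statement follows from the local limit theorem. For $r=1$ see~\cite{lattice}.

\begin{thm}\label{th:iid}
The sum $T_N$ of $N$ iid copies of $X$ has Shannon entropy
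$H(T_N)=\frac r2\log(2\pi eN)+\frac12\log\det\Sigma+o(1)$.
\end{thm}

Our purpose is to show that this entropy, used so far as a tool for lower bounds, is the exact answer to~\eqref{eq:goal}. We prove that
\begin{equation}
C_\epsilon(V)=H(T_N)+o(1),\qquad N=\Big\lfloor\frac{\lambda}{e^2\epsilon}\Big\rfloor ,
\end{equation}
where $\lambda=r$ for the Choi infidelity, and $\lambda$ is given by a convex program in general. Section~\ref{sec:first} gives bounds for the Choi infidelity that hold at every $\epsilon$, and Section~\ref{sec:main} derives the expansion. Both sections treat an arbitrary compact Lie group of symmetries.

\section{Measuring the battery and a first bound}\label{sec:first}

Let $G$ be a compact Lie group with Haar probability measure $dg$, acting on $S$ by unitaries $U_g$. A battery now carries a representation $U^B_g$, the interaction $W$ commutes with $U_g\otimes U_g^B$, and $\mathcal D$ is $G$-invariant. We write
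\begin{equation}
V_g=U_gVU_g^\dagger,\qquad\beta_g=U_g^B\beta U_g^{B\dagger},\qquad\bar\beta=\int\beta_g\,dg .
\end{equation}
If $\beta$ implements $V$, then $\beta_g$ implements $V_g$ with the same $W$ and the same error. A battery is thus a program for the orbit $\mathcal O=\{V_g\}$, in which gates are taken up to a phase~\cite{MM}, and $C(\beta)$ is the Holevo information of this program.

Energy conservation is a special case. Let $\Gamma\subset\mathbb R$ be the group generated by the eigenvalues of $H_S$, let $G$ be its group of characters, and put $U_g=\sum_Eg(E)\Pi_E$. Then $G$ is a torus in which the time evolutions are dense. Battery levels outside $\Gamma$ bring no advantage. Indeed, $W$ preserves the class of the battery energy modulo $\Gamma$, so dephasing between the classes leaves $\mathcal M$ unchanged and does not increase $C(\beta)$. Each class can then be shifted into $\Gamma$ without changing either.

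\begin{defn}
Let $\Delta(V,V')=1-|\tr V^\dagger V'|^2/d^2$. The {\bf rate function} of $V$ is
\begin{equation}\label{eq:R}
R(\epsilon)=\sup_{t\ge0}\,\big[-\log p_t-t\epsilon\big],\qquad p_t=\int e^{-t\Delta(V,V_g)}dg .
\end{equation}
\end{defn}

This is Shannon's rate-distortion function of the orbit. For energy conservation we have
\begin{equation}\label{eq:char}
\Delta(V,V_g)=1-|\E\,g(X)|^2 .
\end{equation}
Hence $p_t=\Pr(T_N=T_N')$, where $T'_N$ is an independent copy of the sum and the common number of terms is Poisson with mean $t$. In words, $R$ is the Legendre transform of the growth of the collision entropy of iid sums.

Let $g$ be uniform on $G$, and let $\hat g\in G$ be the outcome of any measurement on $\beta_g$. The Holevo bound, followed by the Gibbs variational principle for the law of $g$ given $\hat g$, yields
\begin{equation}\label{eq:holevo}
C(\beta)\ge \mathcal I(g:\hat g)\ge R\big(\E\,\Delta(V_g,V_{\hat g})\big),
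\end{equation}
where $\mathcal I$ is the mutual information. An implementation need not measure its battery, however. Measuring is optimal in the learning problem of~\cite{Bisio}, but coherent use of a given program can be strictly better~\cite{MoC}. We now show that it gains at most a factor of two. No symmetry is needed for this.

\begin{thm}\label{th:measure}
Let $g$ be any random parameter, let $V_g$ be unitaries on $S$, and let $\beta_g$ be states of a finite-dimensional system $B$. Suppose that a fixed unitary $W$ on $S\otimes B$, supplied with $\beta_g$, implements $V_g$ with mean Choi infidelity at most $\epsilon$. Then there is a measurement of $B$ whose outcome $\hat g$ satisfies $\E\,\Delta(V_g,V_{\hat g})\le2\epsilon$.
\end{thm}

\begin{proof}
Put $n=d^2-1$, and let $Y_0=I,Y_1,\dots,Y_n$ be Hermitian operators on $S$ with $\tr Y_aY_b=d\,\delta_{ab}$. Expand $W=\sum_aY_a\otimes W_a$ and $V_g=\sum_av_a(g)Y_a$. Taking partial traces of $W^\dagger W=WW^\dagger=I$ gives
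\begin{equation}\label{eq:twosided}
\sum_aW_a^\dagger W_a=\sum_aW_aW_a^\dagger=I .
\end{equation}
Set $Q_{ab}=W_a^\dagger W_b$ and $q_{ab}(g)=\overline{v_a(g)}v_b(g)$. The Choi fidelity is $\tr\beta_gF_g$ with $F_g=\sum_{ab}\overline{q_{ab}}\,Q_{ab}$. By~\eqref{eq:twosided} we have $\sum_{ab}Q_{ab}^\dagger Q_{ab}=I$, and therefore
\begin{equation}
\sum_{ab}(Q_{ab}-q_{ab})^\dagger(Q_{ab}-q_{ab})=2(I-F_g).
\end{equation}
Let $Q_\alpha$ run over the Hermitian real and imaginary parts of the operators $Q_{ab}/\sqrt2$, and let $q_\alpha$ run over those of $q_{ab}/\sqrt2$. Since $Q_{ab}^\dagger=Q_{ba}$, we obtain
\begin{equation}\label{eq:euclid}
\sum_\alpha\big(Q_\alpha-q_\alpha(g)\big)^2=I-F_g,\qquad\sum_\alpha\big(q_\alpha(g)-q_\alpha(g')\big)^2=\Delta(V_g,V_{g'}).
\end{equation}
In particular, $\sqrt\Delta$ is a Euclidean distance.

The $Q_\alpha$ need not commute, but the pretty good measurement estimates all the $q_\alpha$ at once with at most twice their squared error. This is an argument of Barnum--Knill type~\cite{BK}, also used in Bayesian estimation~\cite{ABR}, and we include it. Let $\bar\beta=\E\beta_g$. Measure the POVM with density $\bar\beta^{-1/2}\beta_{\hat g}\bar\beta^{-1/2}$ with respect to the law of $g$, the inverse being taken on the support. Then $\hat g$ and $g$ have the same law. For a bounded real function $q$ put $\beta_q=\E[q(g)\beta_g]$. For every Hermitian $Q$,
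\begin{equation}
\E[q(g)q(\hat g)]=\|\bar\beta^{-1/4}\beta_q\bar\beta^{-1/4}\|_2^2\ge2\tr\beta_qQ-\|\bar\beta^{1/4}Q\bar\beta^{1/4}\|_2^2\ge2\tr\beta_qQ-\tr\bar\beta Q^2 .
\end{equation}
It follows that $\E(q(g)-q(\hat g))^2\le2\,\E\tr[\beta_g(Q-q(g))^2]$. Apply this to each pair $(q_\alpha,Q_\alpha)$ and sum, using~\eqref{eq:euclid}.
\end{proof}

All our batteries of low coherence come from one construction. It combines the usual reference frame built on the regular representation~\cite{BRS} with an auxiliary system $A$ on which $G$ acts trivially.

\begin{lem}\label{lem:build}
Let $\tilde V$ be a unitary on $S\otimes A$, with $A$ finite-dimensional, and put $\tilde V_g=U_g\tilde VU_g^\dagger$. Let $\hat g\in G$ have a bounded density $\mu$, and let $\sigma_g$ be a measurable family of states of $A$. Then the channel
\begin{equation}\label{eq:ideal}
\rho\mapsto\E\tr_A\big[\tilde V_{\hat g}(\rho\otimes\sigma_{\hat g})\tilde V_{\hat g}^\dagger\big]
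\end{equation}
is a limit of implementations with $C(\beta)\le\int\mu\log\mu\,dg+\chi$, where $\chi=S(\E\sigma_{\hat g})-\E S(\sigma_{\hat g})$.
\end{lem}

\begin{proof}
By the Peter--Weyl theorem there is a unit vector $f$ in a finite-dimensional subrepresentation of $L^2(G)$ such that $|f|^2dg$ is as concentrated near the identity as we wish. Let $\omega_g$ be the projector onto the left translate of $f$ by $g$, and take $\beta=\int\mu(g)\,\omega_g\otimes\sigma_g\,dg$. Then $\bar\beta=\int\omega_g\otimes\bar\sigma\,dg$ with $\bar\sigma=\E\sigma_{\hat g}$. Joint convexity of the relative entropy gives
\begin{equation}
C(\beta)\le\int S\big(\mu(g)\sigma_g\,\|\,\bar\sigma\big)dg=\int\mu\log\mu\,dg+\chi .
\end{equation}
Now measure the position $g'$ in $L^2(G)$, apply $\tilde V_{g'}$, and keep only $S$. The resulting channel on $S$ tends to~\eqref{eq:ideal} as $|f|^2$ concentrates. The operation from $S\otimes B$ to $S$ is covariant, so it has a Stinespring isometry $S\otimes B\to S\otimes B'$ that intertwines finite-dimensional representations~\cite{KW}. By complete reducibility this isometry extends to an invariant unitary on $S\otimes(B\oplus B')$. Embedding $\beta$ in $B\oplus B'$ does not change $C(\beta)$.
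\end{proof}

\begin{thm}\label{th:sandwich}
For the Choi infidelity, every gate $V$ and every $\epsilon>0$,
\begin{equation}
R(2\epsilon)\le C_\epsilon(V)\le R(\epsilon).
\end{equation}
\end{thm}

\begin{proof}
The lower bound follows from Theorem~\ref{th:measure} and~\eqref{eq:holevo}. For the upper bound we may assume that $\mathcal O$ is not a single point. Then $\ell(t)=-\log p_t$ is smooth, and $\ell'$ decreases strictly to $0$. The supremum in~\eqref{eq:R} is attained at some $t_*\ge0$ with $\ell'(t_*)\le\epsilon$ and $t_*\ell'(t_*)=t_*\epsilon$. For $t>t_*$ apply Lemma~\ref{lem:build} with trivial $A$, $\tilde V=V$ and $\mu(g)=e^{-t\Delta(V,V_g)}/p_t$. The channel~\eqref{eq:ideal} has error $\ell'(t)<\epsilon$, and $\int\mu\log\mu\,dg=\ell(t)-t\ell'(t)$. Let $t$ decrease to $t_*$.
\end{proof}

The factor $2$ cannot be lowered (App.~\ref{app:examples}). To see what the theorem gives for small $\epsilon$, equip $\mathcal O$ with the Riemannian metric induced by $\sqrt\Delta$. Let $r$ be its dimension and $\vol(\mathcal O)$ its volume, and assume from now on that $r\ge1$. Laplace's method gives $p_t\sim(\pi/t)^{r/2}/\vol(\mathcal O)$ as $t\to\infty$, so
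\begin{equation}\label{eq:laplace}
R(\epsilon)=\frac r2\log\frac{r}{2\pi e\,\epsilon}+\log\vol(\mathcal O)+o(1).
\end{equation}
This fixes the leading term in~\eqref{eq:goal}. It does not fix the constant, and it does not distinguish between inputs.

\section{The noise matrix and the main result}\label{sec:main}

Choose the basis $Y_1,\dots,Y_n$ so that its first $r$ elements span the tangent space of $\mathcal O$ at $V$. Explicitly, there are elements $x_1,\dots,x_r$ of the Lie algebra of $G$ such that $g(\theta)=\exp(\sum_j\theta_jx_j)$ satisfies
\begin{equation}\label{eq:tangent}
V^\dagger V_{g(\theta)}=I+i\sum_{j=1}^r\theta_jY_j+O(|\theta|^2),\qquad\theta\in\mathbb R^r .
\end{equation}
Thus $\theta\mapsto V_{g(\theta)}$ is a local chart of $\mathcal O$, and $\Delta(V,V_{g(\theta)})=|\theta|^2+O(|\theta|^3)$. We use the convention $\theta_a=0$ for $a>r$.

\begin{defn}
Write $V^\dagger W=\sum_{a=0}^nY_a\otimes A_a$. The {\bf noise matrix} of the implementation is the positive semidefinite complex matrix $M_{ab}=\tr[\beta A_a^\dagger A_b]$, where $1\le a,b\le n$.
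\end{defn}

The noise matrix determines the error on every input. The fidelity is $\sum_{a,b\ge0}\tr[\rho Y_a]\tr[\rho Y_b]\tr[\beta A_a^\dagger A_b]$, while unitarity of $W$ gives $\sum_{a,b\ge0}\tr[\rho Y_aY_b]\tr[\beta A_a^\dagger A_b]=1$. Subtracting the two, we get the exact formula
\begin{equation}\label{eq:error}
\epsilon_\rho=\mathcal E_\rho(M):=\sum_{a,b\ge1}M_{ab}\big(\tr[\rho Y_aY_b]-\tr[\rho Y_a]\tr[\rho Y_b]\big).
\end{equation}
Put $\mathcal E(M)=\max_{\rho\in\mathcal D}\mathcal E_\rho(M)$. Since $I/d\in\mathcal D$ and $\rho\le I$, we have $\tr M\le\mathcal E(M)\le d\tr M$.

\begin{defn}\label{def:lambda}
For a positive definite matrix $M$ put $M_s=sM+(1-s)M^T$, and let $[\,\cdot\,]_r$ denote the upper left $r\times r$ block. Define $\Phi$ and $\lambda$ by
\begin{equation}\label{eq:program}
\Phi(M)=\frac12\int_0^1\log\det\big[M_s^{-1}\big]_r\,ds,\qquad\frac r2\log\lambda=\inf\big\{\Phi(M):M>0,\ \mathcal E(M)\le1\big\}.
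\end{equation}
\end{defn}

This is a convex program, because the inverse of $[M_s^{-1}]_r$ is a Schur complement and hence is concave in $M$. From $[M_s^{-1}]_r\ge([M_s]_r)^{-1}$ and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\Phi(M)\ge\frac r2\log\frac r{\tr M}.
\end{equation}
Equality is approached by diagonal matrices concentrated evenly on the first $r$ entries. Therefore $r\le\lambda\le dr$, and $\lambda=r$ for the Choi infidelity.

Two lemmas prepare the lower bound. In both, $\theta\in\mathbb R^r$ is a centred Gaussian vector with covariance $\tau I$, and $\sigma_\theta$ is a continuous family of states of a finite-dimensional system. Its Holevo information is $\chi=S(\E\sigma_\theta)-\E S(\sigma_\theta)$. To Hermitian operators $Q_1,\dots,Q_n$ we associate the matrix
\begin{equation}\label{eq:K}
K_{ab}=\E\tr\big[\sigma_\theta(Q_a-\theta_a)(Q_b-\theta_b)\big].
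\end{equation}
The first lemma says that a battery has observables that track its own displacement, with errors bounded by the noise matrix.

\begin{lem}\label{lem:coordinates}
Fix $\tau>0$. Consider an implementation with $\tr M\le\epsilon$, and let $\sigma_\theta=\beta_{g(\sqrt\epsilon\,\theta)}$. There are Hermitian operators $Q_a$ on $B$ with $K\le M/\epsilon+o(1)I$ as $\epsilon\to0$, uniformly over all such implementations.
\end{lem}

\begin{proof}
We work in the Hilbert space of operator-valued functions of $\theta$, with inner product $\langle u,v\rangle=\E\tr u^\dagger v$. All constants are independent of the battery. With $g=g(\sqrt\epsilon\,\theta)$ define
\begin{equation}
\psi=U^B_g\sqrt\beta,\qquad w_a=U_g^BA_a\sqrt\beta .
\end{equation}
The Gram matrix of $w_1,\dots,w_n$ is $M$, and $K$ is the Gram matrix of the vectors $(Q_a-\theta_a)\psi$.

Invariance of $W$ gives $A_a\psi=\sum_{b\ge0}c_{ab}w_b$, where $c_{ab}=\frac1d\tr[Y_aV^\dagger U_gVY_bU_g^\dagger]$. Here $c_{ab}=\delta_{ab}+O(\sqrt\epsilon|\theta|)$, and $c_{a0}=i\sqrt\epsilon\,\theta_a+O(\epsilon|\theta|^2)$ for $a\ge1$ by~\eqref{eq:tangent}. Hence, in norm,
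\begin{equation}\label{eq:shift}
A_a\psi=w_a+i\sqrt\epsilon\,\theta_aA_0\psi+O(\epsilon),\qquad a\ge1 .
\end{equation}
This suggests using $Z_a=-iA_0^\dagger A_a$. These operators are not Hermitian, but the $Y_a$ component of $W^\dagger W=I$ shows that $Z_a-Z_a^\dagger$ is a fixed linear combination of the $A_b^\dagger A_c$ with $b,c\ge1$. We therefore cut off the part of the battery on which these products are large.

Let $L=\sum_{a\ge1}A_a^\dagger A_a=I-A_0^\dagger A_0$. By~\eqref{eq:shift},
\begin{equation}
\int_0^\infty\|\mathbf 1_{L>u}\,\psi\|^2du=\langle\psi,L\psi\rangle=O(\epsilon).
\end{equation}
So there is a $u\in[\epsilon,\sqrt\epsilon]$ with $u\|\mathbf 1_{L>u}\psi\|^2=O(\epsilon/\log\epsilon^{-1})$. Put $\Pi=\mathbf 1_{L\le u}$, $\psi_1=\Pi\psi$ and $\psi_2=\psi-\psi_1$. For $b\ge1$ and $i=1,2$ we then have
\begin{equation}\label{eq:cut}
\|A_b\Pi\|\le\sqrt u,\qquad\|A_b\psi_i\|=O(\sqrt\epsilon),\qquad\sqrt u\,\|\psi_2\|=o(\sqrt\epsilon),\qquad\|\psi_2\|=o(1).
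\end{equation}
Define $Q_a=\Pi(Z_a+Z_a^\dagger)\Pi/(2\sqrt\epsilon)$. By~\eqref{eq:cut},
\begin{equation}
\sqrt\epsilon\,Q_a\psi=\Pi Z_a\psi-\Pi Z_a^\dagger\psi_2-\Pi(Z_a-Z_a^\dagger)\big(\psi_2+\tfrac12\psi_1\big)=\Pi Z_a\psi+o(\sqrt\epsilon).
\end{equation}
Next, \eqref{eq:shift} gives $\Pi Z_a\psi=-i\Pi A_0^\dagger w_a+\sqrt\epsilon\,\theta_a\Pi(I-L)\psi+O(\epsilon)$. We may replace $\theta_a\Pi(I-L)\psi$ by $\theta_a\psi$ up to $o(1)$, because $\|\Pi L\|\le u$ and $\|\theta_a\psi_2\|^2\le\|\theta_a^2\psi\|\,\|\psi_2\|=o(1)$. Altogether,
\begin{equation}
(Q_a-\theta_a)\psi=-i\,\Pi A_0^\dagger\,w_a/\sqrt\epsilon+o(1).
\end{equation}
Applying the contraction $\Pi A_0^\dagger$ to a family of vectors can only decrease their Gram matrix.
\end{proof}

The second lemma is a version of Shannon's lower bound for estimators that do not commute. Its proof follows the heat flow method of Stam and its quantum version~\cite{Stam}, combined with Cram\'er--Rao inequalities of the kind studied in~\cite{Petz}.

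\begin{lem}\label{lem:gauss}
If $K\le M$ with $M>0$, then $\chi\ge\frac r2\log\tau+\Phi(M)-\delta(M,\tau)$. Here $\delta(M,\tau)\to0$ as $\tau\to\infty$, uniformly on compact sets of positive definite matrices.
\end{lem}

\begin{proof}
Define the real $n\times r$ matrix $D_{aj}=\tau^{-1}\E[\theta_j\tr\sigma_\theta Q_a]$, and let $D_0$ be the inclusion of $\mathbb R^r$ in $\mathbb R^n$. The residuals $Q_a-(D\theta)_a$ are uncorrelated with $\theta$. If $K'\ge0$ is their matrix of second moments, defined as in~\eqref{eq:K}, then
\begin{equation}
K=K'+\tau(D-D_0)(D-D_0)^T .
\end{equation}
Thus $K'\le M$ and $\|D-D_0\|_2^2\le\tr M/\tau$. It is therefore enough to prove
\begin{equation}\label{eq:chibound}
\chi\ge\frac12\int_0^1\log\det\big(I+\tau D^TM_s^{-1}D\big)\,ds .
\end{equation}
By continuity we may assume that all $\sigma_\theta$ are bounded below by the same positive multiple of $I$. This justifies the differentiations that follow.

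For $0<t<\tau$ write $\theta=y+z$, with independent Gaussian vectors $y$ and $z$ of covariances $(\tau-t)I$ and $tI$. Put $\sigma_y^t=\E_z\sigma_{y+z}$ and $f(t)=\E S(\sigma_y^t)$, so that $\chi=f(\tau)-f(0)$. By the heat equation and the chain rule,
\begin{equation}\label{eq:debruijn}
f'(t)=-\frac12\sum_{j=1}^r\E\,S''(\sigma_y^t)[\partial_j\sigma_y^t,\partial_j\sigma_y^t],
\end{equation}
where $\partial_j=\partial/\partial y_j$. In an eigenbasis of a state $\sigma$ with eigenvalues $p_k$, the Hessian of the entropy is
\begin{equation}
-S''(\sigma)[\dot\sigma,\dot\sigma]=\sum_{kl}|\dot\sigma_{kl}|^2\,\frac{\log p_k-\log p_l}{p_k-p_l}=\int_0^1J_s(\sigma,\dot\sigma)\,ds,\qquad J_s(\sigma,\dot\sigma)=\sum_{kl}\frac{|\dot\sigma_{kl}|^2}{sp_l+(1-s)p_k}.
\end{equation}
Completing the square in each term shows that for every operator $Q$, Hermitian or not,
\begin{equation}\label{eq:CR}
J_s(\sigma,\dot\sigma)\ge2\,{\rm Re}\tr[Q^\dagger\dot\sigma]-s\tr[\sigma Q^\dagger Q]-(1-s)\tr[\sigma QQ^\dagger].
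\end{equation}

We apply this with $Q=\sum_ac_a\big(Q_a-(Dy)_a\big)$, where $c\in\mathbb C^n$. Since $\E[z|\theta]=t\theta/\tau$, the residuals are also uncorrelated with $z$. The operators $Q_a-(Dy)_a$ therefore have second moments $K'+tDD^T\le M+tDD^T$. Moreover $\tr\partial_j\sigma_y^t=0$, and Gaussian integration by parts gives
\begin{equation}
\E\tr[Q_a\,\partial_j\sigma_y^t]=t^{-1}\E[z_j\tr\sigma_\theta Q_a]=D_{aj}.
\end{equation}
Let $D_j$ be the $j$th column of $D$. Averaging~\eqref{eq:CR} over $y$ and optimizing over $c$, we find
\begin{equation}
\sum_j\E\,J_s(\sigma_y^t,\partial_j\sigma_y^t)\ge\sum_jD_j^T\big(M_s+tDD^T\big)^{-1}D_j=\frac d{dt}\log\det\big(M_s+tDD^T\big).
\end{equation}
Inserting this in~\eqref{eq:debruijn} and integrating over $s$ and $t$ proves~\eqref{eq:chibound}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Let $G$ be a compact Lie group, and let $V$ be a finite-dimensional unitary gate whose orbit $\mathcal O$ has dimension $r\ge1$. Let $\mathcal D$ be a closed invariant set of inputs containing $I/d$, and let $\lambda$ be given by Definition~\ref{def:lambda}. Then, as $\epsilon\to0$,
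\begin{equation}\label{eq:main}
C_\epsilon(V)=\frac r2\log\frac{\lambda}{2\pi e\,\epsilon}+\log\vol(\mathcal O)+o(1).
\end{equation}
\end{thm}

\begin{proof}
\emph{Lower bound.} Consider a sequence of implementations with errors at most $\epsilon\to0$. Passing to a subsequence, we may assume that $M/\epsilon\to M^*$, where $\mathcal E(M^*)\le1$. Fix $\eta,\tau>0$ and put $M'=M^*+\eta I$. We write $o_\tau(1)$ for terms that do not depend on $\epsilon$ and vanish as $\tau\to\infty$.

Let $\sigma_\theta$ be as in Lemma~\ref{lem:coordinates}, and let $\beta'=\E\sigma_\theta$. The states $\beta$ and $\beta'$ have the same group average, and $S(\sigma_\theta)=S(\beta)$. Hence
\begin{equation}\label{eq:split}
C(\beta)=\chi+C(\beta').
\end{equation}
For small $\epsilon$, Lemmas~\ref{lem:coordinates} and~\ref{lem:gauss} give
\begin{equation}\label{eq:fine}
\chi\ge\frac r2\log\tau+\Phi(M')-o_\tau(1).
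\end{equation}

To bound $C(\beta')$, let $g$ be uniform and put $g'=g\,g(\sqrt\epsilon\,\theta)$. Then $g'$ is uniform too, and $\beta'_g=\E_\theta\beta_{g'}$. The measurement of Theorem~\ref{th:measure}, applied to $\beta_{g'}$, gives $\E\Delta(V_{g'},V_{\hat g})\le2\epsilon$. Also $\E\Delta(V_g,V_{g'})=r\tau\epsilon+o(\epsilon)$. By the triangle inequality for $\sqrt\Delta$,
\begin{equation}
\E\,\Delta(V_g,V_{\hat g})\le\big(\sqrt{r\tau}+\sqrt2+o(1)\big)^2\epsilon .
\end{equation}
For large $\tau$ the factor of two lost by measuring is thus negligible. Applying~\eqref{eq:holevo} to $\beta'$ and using~\eqref{eq:laplace}, we get
\begin{equation}\label{eq:coarse}
C(\beta')\ge\log\vol(\mathcal O)-\frac r2\log(2\pi e\,\tau\epsilon)-o_\tau(1)-o(1).
\end{equation}
The terms $\log\tau$ cancel when~\eqref{eq:fine} and~\eqref{eq:coarse} are inserted in~\eqref{eq:split}. Finally, the scaling $\Phi(aM)=\Phi(M)-\frac r2\log a$ implies $\Phi(M')\ge\frac r2\log\big[\lambda/(1+\eta\,\mathcal E(I))\big]$. Letting $\epsilon\to0$, then $\tau\to\infty$, and then $\eta\to0$ proves the lower bound.

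\emph{Upper bound.} The battery will consist of a coarse classical reference, together with bosonic modes that store the error of this reference. Fix $M>0$ with $\mathcal E(M)<1$. After appending a diagonal entry if $n$ is odd, and making an arbitrarily small perturbation, we may assume that ${\rm Im}\,M$ is invertible. There are then canonical operators $\xi_a$ with $[\xi_a,\xi_b]=2i\,{\rm Im}\,M_{ab}$, and a centred Gaussian state with $\langle\xi_a\xi_b\rangle=M_{ab}$.

The entropy of this state is $\frac12\int_0^1\log\det M_s\,ds$ plus a constant that depends only on ${\rm Im}\,M$. To see this, use Williamson's theorem to bring $M$, by a real congruence, to a direct sum of blocks $\left(\begin{smallmatrix}\nu&i/2\\-i/2&\nu\end{smallmatrix}\right)$. The determinant of the congruence is fixed up to sign by ${\rm Im}\,M$, and each block has entropy~\cite{HSH}
\begin{equation}
(\nu+\tfrac12)\log(\nu+\tfrac12)-(\nu-\tfrac12)\log(\nu-\tfrac12)=1+\frac12\int_0^1\log\big(\nu^2-(s-\tfrac12)^2\big)ds .
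\end{equation}
Let $\sigma_\theta$ be this state displaced to the means $\langle\xi_a\rangle=-\theta_a$, where $\theta$ is Gaussian with covariance $\tau I$. Its average is the Gaussian state with matrix $M+\tau D_0D_0^T$. Writing $h$ for differential entropy, we obtain
\begin{equation}\label{eq:gaussvalue}
\chi-h(\theta)=\frac12\int_0^1\log\det\big(I+\tau[M_s^{-1}]_r\big)ds-\frac r2\log(2\pi e\tau)=\Phi(M)-\frac r2\log(2\pi e)+o_\tau(1).
\end{equation}

We next make the family finite-dimensional, at fixed $\tau$. Compress the $\xi_a$ to the space $A$ of at most $m$ excitations, and map the states to $A$ by the channel that replaces the complementary part by the vacuum. This does not increase $\chi$. Since the mean number of excitations is finite, the matrix
\begin{equation}
\tilde M_{ab}=\E\tr\big[\sigma_\theta(\xi_a+\theta_a)(\xi_b+\theta_b)\big]
\end{equation}
tends to $M$ as $m\to\infty$. Conditioning $\theta$ on a large ball then changes $\tilde M$, $\chi$ and $h(\theta)$ arbitrarily little. We may thus assume that $A$ is finite-dimensional, that $\theta$ is bounded, that $\mathcal E(\tilde M)<1$, and that $\chi-h(\theta)$ is at most the right-hand side of~\eqref{eq:gaussvalue}. None of these choices depends on $\epsilon$.

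Let $k$ be uniform on the stabilizer $G_0=\{g:V_g\propto V\}$. We apply Lemma~\ref{lem:build} with
\begin{equation}
\tilde V=V\exp\Big(i\sqrt\epsilon\sum_{a=1}^nY_a\otimes\xi_a\Big),\qquad\hat g=k\,g(\sqrt\epsilon\,\theta),\qquad\sigma_{\hat g}=\sigma_\theta .
\end{equation}
The element $\hat g^{-1}$ is uniform on the coset that corresponds to $V_{g(-\sqrt\epsilon\theta)}$ under $G/G_0\cong\mathcal O$. For small $\epsilon$ this point determines $\theta$, so $\sigma_{\hat g}$ is well defined. Haar measure is invariant under inversion and the chart~\eqref{eq:tangent} is isometric at the origin, which gives
\begin{equation}\label{eq:mu}
\int\mu\log\mu\,dg=\log\vol(\mathcal O)+\frac r2\log\frac1\epsilon-h(\theta)+o(1).
\end{equation}

It remains to check the error. When $k$ is the identity,
\begin{equation}
V^\dagger\tilde V_{\hat g}=I+i\sqrt\epsilon\sum_{a=1}^nY_a\otimes(\xi_a+\theta_a)+O(\epsilon).
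\end{equation}
Formula~\eqref{eq:error} used only unitarity, so the infidelity on $\rho$, averaged over $\theta$, is $\epsilon\,\mathcal E_\rho(\tilde M)+O(\epsilon^{3/2})$. For general $k$ the same holds with $\rho$ replaced by $U_k^\dagger\rho U_k$, which also lies in $\mathcal D$. The error of~\eqref{eq:ideal} is therefore strictly below $\epsilon$ when $\epsilon$ is small. By Lemma~\ref{lem:build}, \eqref{eq:gaussvalue} and~\eqref{eq:mu},
\begin{equation}
C_\epsilon(V)\le\log\vol(\mathcal O)-\frac r2\log(2\pi e\,\epsilon)+\Phi(M)+o_\tau(1)+o(1).
\end{equation}
Let $\epsilon\to0$, then $\tau\to\infty$, and take the infimum over $M$.
\end{proof}

Returning to energy conservation, we can express the result through the incommensurability rank.

\begin{cor}\label{cor:energy}
Let $[V,H_S]\ne0$, and let $X$, $r$ and $\Sigma$ be as in Definition~\ref{def:work}. Then, as $\epsilon\to0$,
\begin{equation}
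C_\epsilon(V)=\frac r2\log\frac{2\pi\lambda}{e\,\epsilon}+\frac12\log\det\Sigma+o(1)=H(T_N)+o(1),\qquad N=\Big\lfloor\frac\lambda{e^2\epsilon}\Big\rfloor .
\end{equation}
Moreover, the least dimension of a battery that achieves error $\epsilon$ is $\Theta(\epsilon^{-r/2})$.
\end{cor}

\begin{proof}
We have $\E X=0$, and $X$ is not identically zero because $[V,H_S]\neq0$. So $r\ge1$. By~\eqref{eq:char} the stabilizer of $V$ consists of the characters that are trivial on $\Lambda$. Hence $\mathcal O$ is the torus $\mathbb R^r/2\pi\mathbb Z^r$, and expanding~\eqref{eq:char} shows that its metric is $\Sigma$. Thus $\vol(\mathcal O)=(2\pi)^r\sqrt{\det\Sigma}$, and Theorems~\ref{th:main} and~\ref{th:iid} give the first claim.

The lower bound on the dimension follows from $C(\beta)\le\log\dim B$. For the upper bound we use an $r$-dimensional version of the standard ladder~\cite{Aberg,CYR}. Let $B$ have one level $|x\rangle$ of energy $x$ for each $x$ in a box of side $m$ in $\Lambda$. Let the battery state $\psi$ be the product of $r$ sine waves that vanish at the faces of the box. The map
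\begin{equation}
|v\rangle|x\rangle\mapsto\sum_{E,E'}\Pi_{E'}V\Pi_E|v\rangle\,|x+E-E'\rangle
\end{equation}
is an energy-preserving isometry. It extends to an energy-preserving unitary with a battery of dimension $O(m^r)$. Its Choi infidelity is $\frac12\E\|\psi(\cdot+X-X')-\psi\|^2=O(m^{-2})$, where $X'$ is an independent copy of $X$. The error is at most $d$ times larger.
\end{proof}

This confirms the suggestion in~\cite{CCPGS} that several oscillators make an efficient battery: one ladder for each generator of $\Lambda$ attains the optimal exponent. The same methods give a sharp entropic form of the Wigner--Araki--Yanase theorem.

\begin{cor}\label{cor:WAY}
Let $P=\{P_x\}$ be a projective measurement on $S$. Let $C_\epsilon(P)$ be the infimum of $C(\beta)$ over batteries that admit an invariant POVM $\{E_x\}$ on $S\otimes B$ with mean error probability
$1-\frac1d\sum_x\tr[(P_x\otimes\beta)E_x]\le\epsilon$.
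Define the orbit and the rate function of $P$ as before, using $\Delta(P,P')=1-\frac1d\sum_x\tr P_xP'_x$. Then $R(2\epsilon)\le C_\epsilon(P)\le R(\epsilon)$ for all $\epsilon>0$. If the orbit has dimension $r\ge1$, then
\begin{equation}
C_\epsilon(P)=\frac r2\log\frac r{2\pi e\,\epsilon}+\log\vol(\mathcal O)+o(1).
\end{equation}
\end{cor}

\begin{proof}
Let $P^g_x=U_gP_xU_g^\dagger$. For $\alpha=(x,a)$ let $q_\alpha(g)$ and $Q_\alpha$ be the coefficients of $Y_a$ in $P_x^g/\sqrt2$ and in $E_x/\sqrt2$. Then $\sum_\alpha(q_\alpha(g)-q_\alpha(g'))^2=\Delta(P^g,P^{g'})$. Since $\sum_xE_x^2\le I$,
\begin{equation}\label{eq:povm}
\sum_\alpha\big(Q_\alpha-q_\alpha(g)\big)^2=\frac1{2d}\sum_x\tr_S(E_x-P^g_x\otimes I)^2\le I-\frac1d\sum_x\tr_S[(P_x^g\otimes I)E_x].
\end{equation}
The right-hand side has expectation at most $\epsilon$ in $\beta_g$. This replaces~\eqref{eq:euclid}, and the proofs of Theorems~\ref{th:measure} and~\ref{th:sandwich} go through. In Lemma~\ref{lem:build} one measures $P^{g'}$ instead of applying a gate.

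In view of~\eqref{eq:laplace}, only the asymptotic lower bound remains. Choose $g(\theta)$ to give a chart of the orbit that is isometric at the origin. Translate and rotate the coordinates $q_\alpha$, and the $Q_\alpha$ with them, so that $q_j(g(\theta))=\theta_j+O(|\theta|^2)$ for $j\le r$. By~\eqref{eq:povm}, the $r$ operators $Q_j/\sqrt\epsilon$ satisfy $\tr K\le1+o(1)$ for $\sigma_\theta=\beta_{g(\sqrt\epsilon\theta)}$. Apply Lemma~\ref{lem:gauss} with $n=r$ and $M=K+\eta I$, and bound $\Phi(M)$ by~\eqref{eq:amgm}. The proof ends with~\eqref{eq:split} and~\eqref{eq:coarse} as before.
\end{proof}

\section{Conclusion}

The coherence needed for a gate is, up to $o(1)$, the entropy of a sum of iid copies of its work variable. This gives the incommensurability rank an exact operational meaning: each independent frequency costs $\frac12\log(1/\epsilon)$. For the Choi infidelity, a battery that is simply measured is asymptotically optimal. For the worst-case infidelity, measuring the battery and applying a gate of the orbit can be far from optimal (App.~\ref{app:grover}).

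Our results have three limitations. The $o(1)$ in Theorem~\ref{th:main} is for a fixed gate and spectrum, and we have no analogue of the uniform Theorem~\ref{th:sandwich} for the worst-case infidelity. We do not know a closed form for the worst-case constant $\lambda$ when $r\ge2$. Finally, general noisy channels are not covered, because~\eqref{eq:euclid} and~\eqref{eq:povm} use that the target is unitary or projective.

\appendix

\section{Examples}\label{app:examples}

\subsection{Gates of rank one}

Suppose that $X$ is a non-deterministic lattice variable with maximal span $h_X$, so that $r=1$ and $\Sigma={\rm Var}(X)/h_X^2$. Then $Y_1=\pm(V^\dagger H_SV-H_S)/\sqrt{{\rm Var}(X)}$. We claim that for the worst-case infidelity $\lambda$ is the largest variance of $Y_1$ in any state.

Matrices $M$ concentrated on the first diagonal entry give the upper bound. For the lower bound, let $\rho$ be the equal mixture of a top and a bottom eigenvector of $Y_1$. It commutes with $Y_1$, so the first column $v$ of the covariance matrix in~\eqref{eq:error} is real, and $v_1$ is the largest variance. The covariance matrix dominates $vv^T/v_1$. By the Cauchy--Schwarz inequality, for every $s$,
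\begin{equation}
1\ge\mathcal E_\rho(M)\ge\frac{v^TM_sv}{v_1}\ge\frac{v_1}{(M_s^{-1})_{11}},
\end{equation}
which proves the claim. If $w$ is the difference between the extreme eigenvalues of $V^\dagger H_SV-H_S$, we conclude that
\begin{equation}
C_\epsilon(V)=\frac12\log\frac{\pi w^2}{2e\,h_X^2\,\epsilon}+o(1).
\end{equation}
For a qubit gate with transition probability $0<p<1$ between the two energy levels, this is $\frac12\log\frac{2\pi p}{e\epsilon}+o(1)$.

\subsection{A gate for which the battery should not be measured}\label{app:grover}

Let $H_S$ have $d\ge3$ eigenvalues that are linearly independent over $\mathbb Q$. Let $V=I-2|\phi\rangle\langle\phi|$, where $\phi$ is the uniform superposition of the levels. Then $G$ consists of all diagonal unitaries and $r=d-1$. With a real orthonormal basis $u_1,\dots,u_r$ of $\phi^\perp$, we can choose the Hermitian basis so that
\begin{equation}
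Y_j+iY_{r+j}=\sqrt{2d}\,|\phi\rangle\langle u_j|,\qquad j=1,\dots,r .
\end{equation}
Let $M$ consist of the blocks $\frac1{2d}\left(\begin{smallmatrix}1&i\\-i&1\end{smallmatrix}\right)$ on the pairs of indices $(j,r+j)$. Then $\sum_{ab}M_{ab}Y_aY_b=I-|\phi\rangle\langle\phi|$, so $\mathcal E_\rho(M)\le1$ for all $\rho$. Inverting each block gives $(M_s^{-1})_{jj}=d/(2s(1-s))$. Using $M+\eta I$ with $\eta\to0$ in~\eqref{eq:program}, we find for the worst-case infidelity
\begin{equation}
\lambda\le e^2d/2 .
\end{equation}

Compare this with protocols that perform a covariant measurement on the battery and then apply $V_{\hat g}$. If $\mu$ is the density of $\hat g$, then $C(\beta)\ge\int\mu\log\mu\,dg$ by data processing. The worst-case error is at least the mean of $(1-\eta)\Delta_\phi+\eta\Delta$, where $\Delta_\phi=\frac d2|\theta|^2+O(|\theta|^3)$ is the infidelity on the input $\phi$. This function vanishes on $\mathcal O$ only at $V$. The Gibbs and Laplace estimates used in~\eqref{eq:holevo} and~\eqref{eq:laplace}, followed by $\eta\to0$, show that such protocols need at least the coherence~\eqref{eq:main} with $rd/2$ in place of $\lambda$. They are therefore suboptimal for $d\ge9$. At equal coherence, their error is asymptotically larger by a factor of at least $(d-1)/e^2$.

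\subsection{The factor two is optimal}

Let $H_S=\sigma_z$ and $V=e^{i\alpha\sigma_x}$. Doing nothing has Choi infidelity $\epsilon=\sin^2\alpha$, so $C_\epsilon(V)=0$. On the other hand, $R(u)>0$ whenever $u<1-\Pr(X=X')=2\epsilon-\frac32\epsilon^2$. Letting $\alpha\to0$ shows that the factor $2$ in Theorem~\ref{th:sandwich}, and hence in Theorem~\ref{th:measure}, cannot be replaced by a smaller constant.

\section{The incommensurability rank and the entropy of sums}\label{app:rank}

Let $\mathcal X\subset\mathbb R$ be a finite set with at least two elements. In~\cite{CS}, its incommensurability rank is the largest number $k$ of disjoint non-empty lattice subsets of $\mathcal X$ with the following properties. None of them is $\{0\}$, and not all of them are singletons. For every $N$, the total of $N$ terms taken from their union determines the subtotal taken from each subset.

\begin{lem}
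The incommensurability rank of $\mathcal X$ is the rank $r$ of the group generated by $\mathcal X-\mathcal X$.\footnote{Appendix A\,2 of~\cite{CS} assigns rank $4$ to $\{1,\pi,1+\pi,\sqrt2,2\sqrt2\}$. The partition used there is not incommensurable, since $1+\pi+2\sqrt2=(1+\pi)+\sqrt2+\sqrt2$. The rank of this set is $3$.}
\end{lem}

\begin{proof}
Given $k$ such subsets, keep two points from one of them and one non-zero point from each of the others. The total and $N$ then determine the multiplicities of all the $k+1$ points $x_0,\dots,x_k$. So there is no non-trivial integer relation $\sum m_ix_i=0$ with $\sum m_i=0$. The differences $x_i-x_0$ are thus independent, and $k\le r$.

Conversely, choose $x_0,\dots,x_r\in\mathcal X$ with independent differences. The total and $N$ again determine all multiplicities. Group two of these points into one subset, including $0$ if it occurs, and leave the others as singletons. This gives $r$ subsets with the required properties.
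\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
After a shift, regard $X$ as a finitely supported vector in $\mathbb Z^r$ whose differences generate $\mathbb Z^r$. Let $U$ be an independent uniform vector in the unit cube, and let $f_N$ be the density of $(T_N-\E T_N+U)/\sqrt N$. Its differential entropy is $H(T_N)-\frac r2\log N$. Its covariance tends to $\Sigma$, so the upper limit of this entropy is at most $\frac12\log\det(2\pi e\Sigma)$. By the local limit theorem~\cite{BR}, $f_N$ converges uniformly to the Gaussian density with covariance $\Sigma$. In particular $f_N\le c$ for some constant $c$. Fatou's lemma, applied to $f_N\log(c/f_N)\ge0$, gives the matching lower limit.
\end{proof}

\end{document}
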